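# Distributed Wasserstein Barycenters via Running Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents on a network each hold a probability measure on $\mathbb R^d$ and wish to agree on the Wasserstein barycenter through asynchronous pairwise exchanges. Cisneros-Velarde and Bullo proved that pairwise displacement interpolation achieves this for compatible families of measures, and conjectured that it does so for all absolutely continuous measures. We disprove the conjecture. We then solve the underlying problem using the function-valued running consensus that Rai and Mou applied to kernelized bandits. In our algorithm, RC-Bar, each agent keeps a local Kantorovich potential and a running estimate of the average potential. An interaction solves one two-marginal transport problem, and needs no step size, regularization or knowledge of the network. For absolutely continuous measures on a compact domain, RC-Bar converges to the exact barycenter under every schedule that keeps the network connected. With bounded densities and random gossip, its cumulative regret is logarithmic. A staged extension converges for arbitrary measures with finite second moments.

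## I. Introduction

In the distributed barycenter problem, a network of agents must agree on the measure that minimizes the average squared Wasserstein distance to the measures they hold [1]. This average is used in information fusion and in models of opinion formation [2], [3]. We study the gossip setting, in which one pair of neighbors interacts at a time and there is no coordinator or common clock.

For points in $\mathbb R^d$, it suffices that the active pair move to its midpoint. The PaWBar algorithm of Cisneros-Velarde and Bullo [2] does the same along Wasserstein geodesics. For absolutely continuous inputs, they prove convergence to the barycenter when the optimal maps are compatible, as on the real line or for Gaussians with commuting covariances. Their Conjecture 1 states that compatibility is unnecessary. To our knowledge, no gossip algorithm was known to reach the exact barycenter of general measures in dimension two or more, short of relaying all the inputs.

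Our approach comes from the multi-agent kernelized bandit algorithm of Rai and Mou [4]. Their agents average posterior means and standard deviations, which for scalar Gaussians is the Wasserstein barycenter. Each agent tracks the average of evolving *local functions* by mixing with its neighbors and adding its own latest increment. It then acts at an optimizer of this running estimate. A barycenter is supported on the minimizers of the average Kantorovich potential, so we apply the same mechanism to potentials.

### A. Related work

*a) Consensus in Wasserstein space:* Bishop and Doucet [3] replace each measure by a barycenter of neighboring measures, and identify the limit on the real line. Jung and Jung [5] study consensus for that protocol in higher dimensions. For general measures, [2] proves that PaWBar reaches consensus on line and cycle graphs, and leaves open when the limit is a barycenter.

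*b) Barycenter solvers:* Existing decentralized solvers fix a finite support in advance, and most add entropic regularization [6]–[9]. Among centralized methods, the fixed-point iteration of [10] converges for nondegenerate Gaussians, and variants have dimension-free rates [11], [12]. For general measures it can have fixed points that are not barycenters. Centralized ascent on the dual problem is studied in [13]. Our algorithm has free support and is asynchronous.

*c) Running consensus and pairwise dual methods:* The update in [4] descends from dynamic average consensus [14], [15]. We use that update and none of the regret analysis of [4]. Several other ingredients also have precedents. The dual problem is from [1], [16], and the reduction of a two-agent problem to a transport problem is from hedonic pricing [17]. Pairwise optimization under a conserved sum is known in finite dimensions [18], [19]. Lemma 1 is related to the energy bounds of [20]. Estimates like Lemma 2 occur in the stability theory of optimal transport [21], and we claim no priority for it.

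### B. Contributions

- First, we give a parameter-free pairwise algorithm that converges to the exact barycenter of absolutely continuous measures on a compact domain. The schedule may be adversarial, with unbounded gaps between uses of an edge (Theorem 1).
- Second, for bounded densities and random gossip, we prove an $O(1/t)$ rate in squared $W_1$ distance and $O(\log T)$ cumulative regret, in every dimension (Theorem 2).
- Third, a staged extension converges almost surely in $W_2$ for all measures with finite second moments, including those with atoms or unbounded support (Theorem 3).
- Finally, we disprove Conjecture 1 of [2] in both its symmetric and directed forms. We also show that no fixed pairwise rule on Gaussians can succeed if agents store only their current estimates (Theorem 4).

Section II states the problem and Section III recalls duality. Sections IV and V give the algorithm and its guarantees, and Section VI extends it. Section VII treats Gaussian examples, and Section VIII concludes. Proofs are in the Appendix.

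*Notations:* $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, and $W_1,W_2$ are the Wasserstein distances. We write $c(x,y)=\frac12|x-y|^2$, $\mathrm{Lip}$ for the Lipschitz constant, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms.

## II. Problem Formulation

Consider $N\ge2$ agents on a connected undirected graph $\mathcal G$. Agent $i$ holds $\mu_i\in\mathcal P_2$. A *barycenter* $\nu^*$ is a solution of

$$
F^*=\min_{\nu\in\mathcal P_2}F(\nu),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad F_i(\nu)=\tfrac12W_2^2(\nu,\mu_i).
$$

A barycenter exists, and it is unique if some $\mu_i$ is absolutely continuous [1].

At each time $t=1,2,\dots$ one edge is active, and only its endpoints exchange information and update. The sequence of active edges is the *schedule*. Agent $i$ holds an estimate $\nu_{i,t}$, and the goal is $W_2(\nu_{i,t},\nu^*)\to0$ for every $i$. Following [4], the cumulative regret evaluates the global objective at each agent's estimate:

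$$
R(T)=\sum_{t=1}^T\frac1N\sum_{i=1}^N\big(F(\nu_{i,t})-F^*\big).
$$

**Remark 1.** Relaying all inputs would make each agent store $N$ measures and solve an $N$-marginal problem. Our agents store their own measure and two functions, and solve only two-marginal problems. As in [2]–[4], local operations on measures and functions are taken to be exact.

**Assumption 1.** Each $\mu_i$ has a density $\rho_i$ and is supported in a known compact convex set $\mathcal D$ of diameter $\Delta$.

Under Assumption 1, $\nu^*$ is supported in $\mathcal D$, since projecting onto $\mathcal D$ cannot increase $F$.

**Assumption 2.** The edges that are active infinitely often connect all the agents.

**Assumption 3.** The active edges are i.i.d., and each edge $e$ of $\mathcal G$ has probability $p_e>0$.

Assumption 3 is the model of [2], and it implies Assumption 2 almost surely. Under it, $\lambda>0$ denotes the second smallest eigenvalue of the graph Laplacian with edge weights $p_e$.

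## III. Preliminaries: Kantorovich Duality and Best Responses

We use two standard facts about probability measures $\alpha,\beta$ on $\mathcal D$ [22].

First, for any continuous cost $\tilde c$ on $\mathcal D\times\mathcal D$, there are continuous functions $a,b$, called *optimal potentials*, such that

$$
a(y)+b(z)\le\tilde c(y,z),\qquad \int a\,d\alpha+\int b\,d\beta=\min_\gamma\int\tilde c\,d\gamma .
$$

Here $\gamma$ ranges over the couplings of $\alpha$ and $\beta$.

Second, $W_1(\alpha,\beta)=\max\{\int h\,d(\alpha-\beta):\mathrm{Lip}(h)\le1\}$.

We call a continuous function $f$ on $\mathcal D$ a *price*. The function

$$
v_f(y)=\max_{x\in\mathcal D}\big\{\langle x,y\rangle-\tfrac12|x|^2+f(x)\big\}\tag{1}
$$

is convex on $\mathbb R^d$, and every maximizer is a subgradient at $y$. Hence for almost every $y$ the maximizer is unique and equals $x_f(y)=\nabla v_f(y)$.

Under Assumption 1, the *best response* $\nu_i[f]$ is the law of $x_f(Y)$ for $Y\sim\mu_i$. For a measure $\nu$ on $\mathcal D$, define

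$$
J_i(f)=\int\min_{x\in\mathcal D}\{c(x,y)-f(x)\}\,d\mu_i(y),\qquad G_i(f,\nu)=F_i(\nu)-\int f\,d\nu-J_i(f).
$$

Integrating $c(x,y)-f(x)$ against couplings of $\nu$ and $\mu_i$ shows that

$$
G_i(f,\nu)\ge0,\qquad G_i(f,\nu_i[f])=0.\tag{2}
$$

## IV. Algorithm

Agent $i$ keeps a local potential $u_{i,t}$ and a running estimate $\bar u_{i,t}$ of the average potential. Its price and its estimate of the barycenter are

$$
f_{i,t}=u_{i,t}-\bar u_{i,t},\qquad \nu_{i,t}=\nu_i[f_{i,t}].
$$

Initially $u_{i,0}=\bar u_{i,0}=0$, so $\nu_{i,0}=\mu_i$. Inactive agents keep their state.

**Algorithm 1: RC-Bar (for the edge $\{i,j\}$ active at time $t$)**

1. Set $g=f_{i,t-1}+f_{j,t-1}$ and
$$c_g(y,z)=\min_{x\in\mathcal D}\{c(x,y)+c(x,z)-g(x)\}.$$
2. Compute any optimal potentials $(a_i,a_j)$ for the cost $c_g$ between $\mu_i$ and $\mu_j$.
3. For $k\in\{i,j\}$, set $u_{k,t}(x)=\min_{y\in\mathcal D}\{c(x,y)-a_k(y)\}$.
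4. Perform the running consensus update
$$
\bar u_{i,t}=\bar u_{j,t}=\frac12\sum_{k\in\{i,j\}}\Big(\bar u_{k,t-1}+(u_{k,t}-u_{k,t-1})\Big).\tag{3}
$$

**Remark 2.** Lemma 3 shows that the two agents leave with a common estimate, supported on the minimizers of their running estimate (3). This estimate minimizes $F_i(\nu)+F_j(\nu)-\int g\,d\nu$. When $g=0$ it is the displacement midpoint used by PaWBar. At later steps the agents again interpolate their *original* measures, and the influence of the rest of the network enters through $g$.

## V. Convergence and Regret Bounds

**Theorem 1.** *Under Assumptions 1 and 2, RC-Bar satisfies $W_2(\nu_{i,t},\nu^*)\to0$ for every agent $i$.*

To state a rate for bounded densities, define

$$
\kappa=\max_i\ \inf\big\{\|\nabla p\|_{L^1}:p\in C_c^1(\mathbb R^d),\ p\ge\rho_i\text{ a.e.}\big\},\qquad K=2\Delta\kappa .
$$

If $\rho_i\le M$ for all $i$, then $\kappa$ is at most $M$ times the surface area of $\mathcal D$. For example, if $\mathcal D$ is a ball and each density is at most $m$ times the uniform one, then $K\le4md$.

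**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and the densities are bounded. Let $C=16KN^3\Delta^2/\lambda$. Then RC-Bar satisfies*

$$
\frac1N\sum_{i=1}^N\mathbb E\,W_1^2(\nu_{i,t},\nu^*)\le\frac{4KC}{t+1},\qquad \mathbb E\,R(T)\le C(1+\ln T).
$$

**Remark 3.** Neither theorem needs a lower bound on the densities, connected supports, or regularity of the optimal maps.

The main difficulty is that the problem solved by a pair does not determine the two prices away from the support of its estimate. Those values matter in later interactions, and the proofs need the prices to stay uniformly Lipschitz. The running consensus ensures this. It makes every price a linear combination of past local potentials whose coefficients have absolute sum at most $N-1$, whatever the schedule (Lemma 1).

## VI. Extension

For measures with atoms the best response need not be unique, and for unbounded supports there is no compact domain. We handle both cases by working in stages and reporting the estimate from the previous stage, as the delayed algorithm of [4] does.

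In stage $s\ge0$ the domain $\mathcal D_s$ is the closed ball of radius $s+1$ about the origin. Agent $i$ uses the law $\mu_i^s$ of $\Pi_s(Y)+2^{-s/4}U$. Here $Y\sim\mu_i$, the map $\Pi_s$ is the projection onto the ball of radius $s$, and $U$ is independent and uniform on the unit ball.

No common clock is needed. Agent $i$ keeps a counter $n_i$, initially zero, and its stage is $\lfloor\log_2(n_i+1)\rfloor$. Its reported estimate $\hat\nu_i$ is initially $\mu_i$.

**Algorithm 2: Staged RC-Bar (for the active edge $\{i,j\}$)**

1. Set both counters to $\max(n_i,n_j)+1$, and let $s$ be the resulting stage.
2. Each $k\in\{i,j\}$ whose stage has changed sets $\hat\nu_k$ to its last estimate from its old stage. It then resets $u_k=\bar u_k=0$.
3. Perform one step of Algorithm 1 on $\mathcal D_s$ with the measures $\mu_i^s,\mu_j^s$.

**Theorem 3.** *Let $\mu_1,\dots,\mu_N\in\mathcal P_2$ be arbitrary. Under Assumption 3, almost surely, the $W_2$ distance from each reported estimate $\hat\nu_{i,t}$ to the set of barycenters tends to zero. In particular, if some $\mu_i$ is absolutely continuous, all reported estimates converge in $W_2$ to $\nu^*$.*

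## VII. Gaussian Examples

For positive definite $S$ and $\Sigma$, the optimal map from $\mathcal N(0,S)$ to $\mathcal N(0,\Sigma)$ is

$$M_S(\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2}.$$

It is the unique positive definite solution $M$ of $MSM=\Sigma$. The barycenter of nondegenerate Gaussians with covariances $\Sigma_k$ is Gaussian. Its mean is the average mean, and its covariance $\Sigma^*$ is the unique positive definite solution $S$ of

$$
\sum_kM_S(\Sigma_k)=NI\tag{4}
$$

(see [1, Theorem 6.1]).

*a) Failure of displacement interpolation:* In symmetric PaWBar, both active agents move to their displacement midpoint. In directed PaWBar, the active edge $(i,j)$ moves agent $i$ a fixed fraction $w_{ij}$ of the way toward agent $j$. The conjectured limit of the directed version is a weighted barycenter, with the random weights that the same steps produce in linear averaging.

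**Theorem 4.** *Let $d\ge2$ and $N\ge3$.*

*(a) There are nondegenerate Gaussian inputs and $\varepsilon>0$ such that symmetric PaWBar satisfies $\frac1N\sum_iW_2(\nu_{i,t},\nu^*)\ge\varepsilon$ for every graph, every schedule and every $t\ge1$.*

*(b) Assign to each edge any fixed map that replaces the two nondegenerate Gaussians at its endpoints by two nondegenerate Gaussians. Under Assumption 3, there is an input from which the agents do not converge almost surely to the barycenter.*

*(c) On the complete digraph with three nodes, there are fractions $w_{ij}$ and nondegenerate Gaussian inputs for which directed PaWBar misses its conjectured limit with positive probability.*

*b) Closed form with prices:* For centered Gaussians on $\mathbb R^d$, the optimal division of $g$ (Lemma 3) is explicit. Means can be averaged separately by ordinary gossip.

The price $\frac12x^\top(I-Q_i)x$ has best response $\mathcal N(0,S_i)$, where $S_i=Q_i^{-1}\Sigma_iQ_i^{-1}$. Starting from $Q_i=I$, the active pair sets $H=(Q_i+Q_j)^{1/2}$ and $C_k=H^{-1}\Sigma_kH^{-1}$, and updates

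$$
Q_i^+=H\big(I+M_{C_i}(C_j)\big)^{-1}H,\qquad Q_j^+=H^2-Q_i^+.\tag{5}
$$

**Proposition 1.** *For positive definite $\Sigma_i$, under Assumption 3, the update (5) makes $\mathbb E\sum_i\|S_{i,t}-\Sigma^*\|_F^2$ tend to zero geometrically.*

## VIII. Discussion and Conclusion

Midpoint gossip works in Euclidean space because it conserves the sum of the states. For Gaussian estimates in dimension two or more, Theorem 4 shows that no fixed pairwise rule can both preserve the barycenter and reach consensus. Running consensus on potentials supplies a conserved quantity, the sum of the prices, and keeps the prices regular under any schedule. These two properties yield exact barycenters from two-marginal computations.

**Future work.** Our algorithms update both endpoints of an edge, so one-way communication is not covered. We do not claim that the factor $N^3$ in Theorem 2 is tight. Our bounds count interactions and say nothing about their arithmetic cost. Barycenters are NP-hard to compute in high dimension [23], so the effect of inexact local steps is a natural next question.

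## Appendix

Lemmas 1–3 hold under Assumption 1 for every schedule. Write $\bar J_t=\frac1N\sum_iJ_i(f_{i,t})$.

**Lemma 1.** *For all $t$ we have $\sum_if_{i,t}=0$ and $\mathrm{Lip}(f_{i,t})\le(N-1)\Delta$. Consequently, for every probability measure $\nu$ on $\mathcal D$,*

$$
\sum_iG_i(f_{i,t},\nu)=N\big(F(\nu)-\bar J_t\big),\qquad G_i(f_{i,t},\nu)\le N\Delta\,W_1(\nu,\nu_{i,t}).\tag{6}
$$

**Proof of Lemma 1.** Let $P_t$ be the symmetric matrix that averages the two coordinates active at time $t$. In vector form, (3) reads

$$\bar u_t=P_t(\bar u_{t-1}+u_t-u_{t-1}).$$

Since $P_t$ preserves sums, $\sum_i\bar u_{i,t}=\sum_iu_{i,t}$. This is the first claim.

Fix $i$ and $t$. Let $z_{t+1}$ be the $i$th unit vector, and let $z_s=P_sz_{s+1}$ for $s=t,\dots,1$. Unrolling the recursion gives $\bar u_{i,t}=\sum_{s=1}^tz_s^\top(u_s-u_{s-1})$. Summation by parts, with $u_0=0$, gives

$$
f_{i,t}=\sum_{s=1}^t(z_{s+1}-z_s)^\top u_s .
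$$

Let $\Psi(z)=\sum_{k<l}|z^k-z^l|$. Averaging coordinates $k$ and $l$ moves $z$ by exactly $|z^k-z^l|$ in the $\ell_1$ norm. It removes the term $|z^k-z^l|$ from $\Psi$, and by convexity it does not increase $|z^m-z^k|+|z^m-z^l|$ for any other $m$. Therefore

$$\sum_{s=1}^t\|z_{s+1}-z_s\|_1\le\Psi(z_{t+1})=N-1.$$

For $y\in\mathcal D$, the function $c(\cdot,y)$ is $\Delta$-Lipschitz on $\mathcal D$. Hence so is every $u_{k,s}$, which proves the Lipschitz bound.

The identity in (6) follows from $\sum_if_{i,t}=0$. Gluing couplings shows that $F_i$ is $\Delta$-Lipschitz in $W_1$ on measures on $\mathcal D$. So $G_i(f_{i,t},\cdot)$ is $N\Delta$-Lipschitz, and it vanishes at $\nu_{i,t}$ by (2). ∎

By (2) and (6), $\bar J_t\le F^*$ for all $t$.

**Lemma 2.** *There is a function $\omega\ge0$, with $\omega(0)=0$ and $\omega(\ell)/\ell\to0$ as $\ell\downarrow0$, such that for every $i$, every price $f$ and every $\ell$-Lipschitz $h$,*

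$$
J_i(f+h)\ge J_i(f)-\int h\,d\nu_i[f]-\omega(\ell).\tag{7}
$$

*The function $\theta(w)=\sup_{\ell\ge0}\{\ell w-\omega(\ell)\}$ is nondecreasing, is positive for $w>0$, and satisfies*

$$
G_i(f,\nu)\ge\theta\big(W_1(\nu,\nu_i[f])\big).\tag{8}
$$

*For bounded densities one may take $\omega(\ell)=K\ell^2$, so that $\theta(w)=w^2/(4K)$.*

**Proof of Lemma 2.** Translate so that $0\in\mathcal D$. Then $v=v_f$ satisfies $|\nabla v|\le\Delta$. At a point $y$ where $v$ is differentiable, put $x=\nabla v(y)$ and

$$
B_y(z)=v(y+z)-v(y)-\langle x,z\rangle,\qquad b(y)=\max_{|z|=\ell}B_y(z).
$$

The function $B_y$ is convex and nonnegative. Also $b(y)\le\Delta\ell$, because $v$ has a subgradient in $\mathcal D$ at every point.

Given $x'\in\mathcal D$, choose $z$ with $|z|=\ell$ and $\langle z,x'-x\rangle=\ell|x'-x|$. Then $h(x')\le h(x)+\langle z,x'-x\rangle$, so by (1),

$$
\langle x',y\rangle-\tfrac12|x'|^2+f(x')+h(x')\le v(y+z)-\langle z,x\rangle+h(x)\le v(y)+h(x)+b(y).
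$$

Maximize over $x'$ and integrate against $\mu_i$. Since $J_i(f)=\int(\frac12|y|^2-v_f)\,d\mu_i$, this gives (7) with $\int b\,d\mu_i$ in place of $\omega(\ell)$.

It remains to bound this integral uniformly in $f$. Let $\xi$ be a standard Gaussian vector and $\sigma=\ell\sqrt{\pi/2}$. If $|z|=\ell>0$, then $\mathbb E[\sigma\xi\mid\langle\xi,z\rangle>0]=z$. Jensen's inequality and $B_y\ge0$ give

$$
b(y)\le2\,\mathbb EB_y(\sigma\xi)=2\big(\mathbb Ev(y+\sigma\xi)-v(y)\big).
$$

For nonnegative $p\in C_c^1$, let $V(r)=\int\mathbb Ev(y+r\xi)\,p(y)\,dy$. A change of variables and Gaussian integration by parts give

$$
V'(r)=\int\big\langle\nabla v(y),\mathbb E[\xi\,p(y-r\xi)]\big\rangle dy=-r\int\big\langle\nabla v(y),\mathbb E\nabla p(y-r\xi)\big\rangle dy\le r\Delta\|\nabla p\|_{L^1}.
$$

Hence

$$\int bp\,dy\le2\big(V(\sigma)-V(0)\big)\le\tfrac\pi2\Delta\|\nabla p\|_{L^1}\,\ell^2.$$

For bounded densities, taking the infimum over $p\ge\rho_i$ gives $\int b\,d\mu_i\le K\ell^2$.

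In general, fix $p_0\in C_c^1$ with $p_0\ge\mathbf 1_{\mathcal D}$. Since $\rho_i\le Mp_0+(\rho_i-M)_+$ for every $M>0$, we may take

$$
\omega(\ell)=\inf_{M>0}\Big\{2\Delta M\|\nabla p_0\|_{L^1}\ell^2+\Delta\ell\max_i\int(\rho_i-M)_+\,dy\Big\}=o(\ell).
$$

This also shows that $\theta(w)>0$ for $w>0$.

Finally, (2) and (7) give

$$0\le G_i(f+h,\nu)\le G_i(f,\nu)-\int h\,d(\nu-\nu_i[f])+\omega(\ell).$$

Optimizing over $h$ and $\ell$ gives (8). ∎

**Lemma 3.** *Suppose that $\{i,j\}$ is active at time $t$. Then $(f_{i,t},f_{j,t})$ maximizes $J_i(h_i)+J_j(h_j)$ over all prices with $h_i+h_j=g$, and*

$$
N(\bar J_t-\bar J_{t-1})\ge2\theta\big(\tfrac12W_1(\nu_{i,t-1},\nu_{j,t-1})\big).\tag{9}
$$

*Moreover, $\nu_{i,t}=\nu_{j,t}$. This measure minimizes $F_i(\nu)+F_j(\nu)-\int g\,d\nu$ over measures on $\mathcal D$, and is supported on the minimizers of $\bar u_{i,t}$.*

**Proof of Lemma 3.** Let $m$ be the optimal transport cost for $c_g$. If $h_i+h_j=g$, then

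$$\min_x\{c(x,y)-h_i(x)\}+\min_x\{c(x,z)-h_j(x)\}\le c_g(y,z).$$

Integrating against an optimal coupling gives $J_i(h_i)+J_j(h_j)\le m$.

The constraint $a_i(y)+a_j(z)\le c_g(y,z)$ implies $u_{i,t}+u_{j,t}\ge g$. By (3),

$$\bar u_{i,t}=\bar u_{j,t}=\tfrac12(u_{i,t}+u_{j,t}-g)\ge0.$$

Thus $f_{i,t}+f_{j,t}=g$, and for $k\in\{i,j\}$ we have $f_{k,t}(x)\le u_{k,t}(x)\le c(x,y)-a_k(y)$. It follows that

$$
J_k(f_{k,t})\ge J_k(u_{k,t})\ge\int a_k\,d\mu_k .\tag{10}
$$

The two right-hand sides sum to $m$. So the new prices are optimal, and equality holds in (10).

For (9), compare with the division $(f_{i,t-1}+h,\ f_{j,t-1}-h)$, where $h$ is $\ell$-Lipschitz. By (7), it gains at least

$$\int h\,d(\nu_{j,t-1}-\nu_{i,t-1})-2\omega(\ell).$$

Optimizing over $h$ and $\ell$ gives (9).

The same comparison at the new prices can gain nothing, so $\nu_{i,t}=\nu_{j,t}$. The objective $F_i(\nu)+F_j(\nu)-\int g\,d\nu$ equals $m+G_i(f_{i,t},\nu)+G_j(f_{j,t},\nu)$, and by (2) the common estimate minimizes it.

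Finally, equality in (10) gives $0\le G_i(u_{i,t},\nu_{i,t})=-\int\bar u_{i,t}\,d\nu_{i,t}$. So the continuous nonnegative function $\bar u_{i,t}$ vanishes on the support of $\nu_{i,t}$. ∎

**Lemma 4.** *For arbitrary inputs in $\mathcal P_2$, if $F(\nu_n)\to F^*$, then the $W_2$ distance from $\nu_n$ to the set of barycenters tends to zero.*

**Proof of Lemma 4.** Glue optimal couplings of $X\sim\nu_n$ with $Y_k\sim\mu_k$, and let $\bar Y=\frac1N\sum_kY_k$. Then

$$
F(\nu_n)=\tfrac12\mathbb E|X-\bar Y|^2+\frac1{2N}\sum_k\mathbb E|Y_k-\bar Y|^2\ge\tfrac12\mathbb E|X-\bar Y|^2+F^* .
$$

So the $W_2$ distance between $\nu_n$ and the law of $\bar Y$ tends to zero. Since $|\bar Y|^2\le\frac1N\sum_k|Y_k|^2$, these laws have uniformly integrable second moments and are relatively compact in $W_2$. Hence $(\nu_n)$ is relatively compact. By continuity of $F$, every limit point is a barycenter. ∎

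**Proof of Theorem 1.** By (9), $\bar J_t$ is nondecreasing, and it is bounded by $F^*$. Let $w_t$ be the $W_1$ distance between the estimates of the active pair just before step $t$. Then (9) gives $w_t\to0$.

For $t\ge t_0$, let $\mathcal H(t_0,t)$ be the graph on all $N$ agents formed by the edges active at steps $t_0+1,\dots,t$.

*Claim.* For each $m=0,\dots,N-1$ there is a number $\varepsilon_m(t_0)$, tending to zero as $t_0\to\infty$, with the following property. Whenever $\mathcal H(t_0,t)$ has $N-m$ components, the time-$t$ estimates within each component are at $W_1$ distance at most $\varepsilon_m(t_0)$ from one another.

For $m=0$, take $\varepsilon_0=0$. Assume the claim for $m$, and suppose that $\mathcal H(t_0,t)$ has $N-m-1$ components. Let $A$ be one of them, and let $t_1\le t$ be the step at which the number of components dropped to $N-m-1$.

At time $t_1-1$, the set $A$ is either one component, or two components that the edge of step $t_1$ joins. Its estimates at that time are therefore within

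$$\varepsilon'=2\varepsilon_m(t_0)+\sup_{s>t_0}w_s$$

of one another. Let $\nu$ be one of these estimates. By (6),

$$\sum_{k\in A}G_k(f_{k,t_1-1},\nu)\le N^2\Delta\varepsilon'.$$

Each of the steps $t_1,\dots,t$ has both endpoints in $A$ or both outside $A$. By Lemma 3, such a step preserves $\sum_{k\in A}f_k$ and does not decrease $\sum_{k\in A}J_k(f_k)$. So the last bound still holds at time $t$, with the same $\nu$.

By (8), $\theta(W_1(\nu,\nu_{k,t}))\le N^2\Delta\varepsilon'$ for all $k\in A$. We may therefore take

$$\varepsilon_{m+1}(t_0)=2\sup\{w\ge0:\theta(w)\le N^2\Delta\varepsilon'\}.$$

This tends to zero with $\varepsilon'$, because $\theta$ is nondecreasing and positive on $(0,\infty)$. The claim follows.

By Assumption 2, for each $t_0$ the graph $\mathcal H(t_0,t)$ is connected for all large $t$. Hence $\delta_t:=\max_{i,k}W_1(\nu_{i,t},\nu_{k,t})\to0$. Applying (6) with $\nu=\nu_{i,t}$ gives

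$$
0\le F^*-\bar J_t\le\Gamma_t:=\max_iF(\nu_{i,t})-\bar J_t\le N\Delta\,\delta_t .\tag{11}
$$

Applying (6) and (8) with $\nu=\nu^*$ gives

$$
\sum_i\theta\big(W_1(\nu_{i,t},\nu^*)\big)\le N(F^*-\bar J_t).\tag{12}
$$

So $W_1(\nu_{i,t},\nu^*)\to0$. The theorem follows because $W_2^2\le\Delta W_1$ on $\mathcal D$. ∎

**Proof of Theorem 2.** Inequalities (11) and (12) hold for every schedule. Let

$$\mathcal E_t=\sum_{e=\{k,l\}}p_e\,W_1^2(\nu_{k,t},\nu_{l,t}).$$

For a 1-Lipschitz $h$, the numbers $\zeta_k=\int h\,d\nu_{k,t}$, with average $\bar\zeta$, satisfy

$$
(\zeta_i-\zeta_j)^2\le2\sum_k(\zeta_k-\bar\zeta)^2\le\frac2\lambda\sum_{e=\{k,l\}}p_e(\zeta_k-\zeta_l)^2\le\frac{2\mathcal E_t}\lambda .
$$

Thus $\delta_t^2\le2\mathcal E_t/\lambda$. Using (9) with $\theta(w)=w^2/(4K)$, and then (11),

$$
\mathbb E[\bar J_{t+1}-\bar J_t\mid\text{steps }1,\dots,t]\ge\frac{\mathcal E_t}{8KN}\ge\frac{\Gamma_t^2}C .
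$$

Put $\alpha_t=\mathbb E[F^*-\bar J_t]$ and $\beta_t=\mathbb E\Gamma_t$. Then $\beta_t\ge\alpha_t\ge0$ and $\alpha_t-\alpha_{t+1}\ge\beta_t^2/C$. This forces $\alpha_0\le C$. It also gives $1/\alpha_{t+1}\ge1/\alpha_t+1/C$ whenever $\alpha_{t+1}>0$. Hence

$$
\alpha_t\le\frac C{t+1}.\tag{13}
$$

Together with (12), this is the first bound.

For the regret, let $L_T=\sum_{t=1}^T1/t$. Then

$$
\sum_{t=1}^Tt\beta_t^2\le C\sum_{t=1}^Tt(\alpha_t-\alpha_{t+1})\le C\sum_{t=1}^T\alpha_t\le C^2L_T .
$$

By Cauchy–Schwarz, $\mathbb ER(T)\le\sum_{t=1}^T\beta_t\le CL_T\le C(1+\ln T)$. ∎

The proof of (13) does not use the initial state. So (13) also holds for $t$ random steps that follow an arbitrary finite schedule.

**Proof of Theorem 3.** In this proof, implied constants depend on $d$ and on the network. Let $F^s$ be the objective for the measures $\mu_i^s$, and let $\nu^s$ be its minimizer.

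These measures satisfy Assumption 1 with diameter $\Delta_s=2(s+1)$. Convolving the law of $\Pi_s(Y)$ with smooth majorants of the uniform density on the ball of radius $2^{-s/4}$ gives $\kappa\le d\,2^{s/4}$. The constants of Theorem 2 are therefore $K_s=O(s2^{s/4})$ and $C_s=O(s^32^{s/4})$.

Regard an agent's stage-$s$ state as zero before it enters that stage, and as frozen after it leaves. The stage-$s$ interactions then form a run of Algorithm 1.

Let $t_s$ be the first time that some agent enters stage $s\ge1$. It is an almost surely finite stopping time. The largest counter rises by at most one per step, so no agent passes stage $s$ by time $t_s+2^s-1$.

Until it contains everyone, the set of agents in stage at least $s$ grows at each step with probability at least $p_{\min}=\min_ep_e$. By Markov's inequality, all agents have entered stage $s$ by time $t_s+2^{s-1}-1$, except with probability at most $N2^{1-s}/p_{\min}$.

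When they have, the next $2^{s-1}$ steps are stage-$s$ steps on i.i.d. edges. By (13) and Markov's inequality, the dual gap $\min F^s-\bar J$ after those steps is at most $s^2C_s2^{1-s}$, except with probability at most $s^{-2}$. By Borel–Cantelli, almost surely neither exception occurs for large $s$.

Later stage-$s$ steps cannot increase the gap. So by (12), every agent's last estimate $\hat\nu$ from a large stage $s$ satisfies

$$
W_1^2(\hat\nu,\nu^s)\le4NK_s\,s^2C_s2^{1-s}=O(s^62^{-s/2}).
$$

Hence $F^s(\hat\nu)-\min F^s\le\Delta_sW_1(\hat\nu,\nu^s)\to0$.

By the triangle inequality, uniformly on $\mathcal P_2$,

$$\big|\sqrt{2F^s}-\sqrt{2F}\big|\le\max_iW_2(\mu_i^s,\mu_i)\to0.$$

Therefore $F(\hat\nu_{i,t})\to F^*$, and Lemma 4 completes the proof. ∎

**Proof of Theorem 4.** *(a)* Choose $N$ pairwise nonparallel vectors in the plane that sum to zero. For instance, take $(1,r_k)$ for $k<N$, with distinct $r_k$ none of which equals their mean, together with the negative of their sum.

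Send each vector $(r,r')$ to the matrix $\begin{pmatrix}r&r'\\r'&-r\end{pmatrix}$, padded with zeros to size $d\times d$. Two such matrices commute only if their vectors are parallel. Scale the matrices by a small common factor and add $I$. We obtain pairwise noncommuting positive definite matrices $A_k$ with $\sum_kA_k=NI$ and $\operatorname{tr}A_k=d$.

Let $\mu_k=\mathcal N(0,A_k^2)$. By (4), $\nu^*=\mathcal N(0,I)$.

Define $\tau(\Sigma)=\operatorname{tr}\Sigma^{1/2}$. Consider the point at fraction $w\in(0,1)$ of the geodesic from covariance $A^2$ to covariance $B^2$, where $A,B\succ0$. With $M=M_{A^2}(B^2)$, its covariance is $ZZ^\top$, where

$$Z=(1-w)A+wMA=(1-w)A+wBU$$

and $U=B^{-1}MA$ is orthogonal. Maximizing over orthogonal $O$,

$$
\tau(ZZ^\top)=\|Z\|_*=\max_O\operatorname{tr}(ZO)\le(1-w)\operatorname{tr}A+w\operatorname{tr}B.\tag{14}
$$

Since $A,B\succ0$, equality forces $O=I$ and $UO=I$. In that case $B=MA$, so $AB=AMA$ is symmetric and $A,B$ commute.

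The sum of $\tau$ over the agents starts at $Nd$. By (14), the first step lowers it by at least some $\varepsilon_0>0$, whichever pair is active, and no later step raises it. Also,

$$W_2\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)=\|\Sigma^{1/2}-I\|_F\ge\frac{d-\tau(\Sigma)}{\sqrt d}.\tag{15}$$

So (a) holds with $\varepsilon=\varepsilon_0/(N\sqrt d)$.

*(b)* Suppose that the rule converges almost surely to the barycenter from every input. Conditioning on the first edge shows that every step, from every configuration, preserves the barycenter.

Fix $S\succ0$, an edge $\{i,j\}$, and Gaussians at its endpoints with covariances $\Sigma_i,\Sigma_j$. Since $M_{r^2S}=M_S/r$, the matrix

$$B=\frac{NI-M_{r^2S}(\Sigma_i)-M_{r^2S}(\Sigma_j)}{N-2}$$

is positive definite for large $r$. Give every other agent the covariance $r^2BSB$. By (4), the barycenter has covariance $r^2S$ before the step, and hence also after it. By (4) again, the step preserves $M_S(\Sigma_i)+M_S(\Sigma_j)$.

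The map on the edge does not depend on the other agents. So for every $S$, the sum $\sum_kM_S(\Sigma_k)$ is constant along every run. Passing to the limit from the input of part (a) gives $\sum_kM_S(A_k^2)=NM_S(I)$.

Take $S=A_1^2$, multiply by $S$, and take traces:

$$\sum_k\|A_1A_k\|_*=N\operatorname{tr}A_1=\sum_k\operatorname{tr}(A_1A_k).$$

The nuclear norm is at least the trace, with equality only for symmetric positive semidefinite matrices. So $A_1$ commutes with every $A_k$, a contradiction.

*(c)* Use the input of part (a) with $N=3$. Let $w_{13}=1/3$, and let all other fractions be $1/2$. With positive probability the schedule begins with $(1,2)$ and $(1,3)$, followed by $n\ge1$ copies each of $(2,1)$ and $(3,1)$.

By (14), all agents then have $\tau\le d-\varepsilon_1$ forever, where $\varepsilon_1>0$ does not depend on $n$. By (15), they stay at distance at least $\varepsilon_1/\sqrt d$ from $\mathcal N(0,I)$.

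In linear averaging, the first two steps give agent 1 the weights $(\frac13,\frac13,\frac13)$. After the whole prefix, the weights of all agents are entrywise within $2^{-n}$ of these, and so are the limiting weights. As $n\to\infty$, the corresponding weighted barycenters have $F$-values tending to $F^*$, uniformly over such weights. By Lemma 4 they approach $\mathcal N(0,I)$. For large $n$, the agents therefore miss the conjectured limit. ∎

**Proof of Proposition 1.** Let $\Phi(Q)=\sum_k\operatorname{tr}(\Sigma_kQ_k^{-1})$. On positive definite tuples, $\Phi$ has a positive definite Hessian, and its gradient in $Q_k$ is $-S_k$.

Write $M=M_{C_i}(C_j)$. Then $Q_j^+=HM(I+M)^{-1}H\succ0$. Using $MC_iM=C_j$, we get

$$S_i^+=S_j^+=H^{-1}(I+M)C_i(I+M)H^{-1}.$$

So (5) minimizes $\Phi$ over all divisions of $Q_i+Q_j$. The iterates therefore stay in the compact convex set

$$\Big\{Q:\ Q_k\succ0,\ \textstyle\sum_kQ_k=NI,\ \Phi(Q)\le\Phi(I,\dots,I)\Big\}.$$

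On this set $\Phi$ is $m$-strongly convex for some $m>0$, and its Hessian is bounded on a neighborhood of the set.

For a small fixed $\eta>0$, transferring $\eta(S_i-S_j)$ from $Q_j$ to $Q_i$ lowers $\Phi$ by at least $\frac\eta2\|S_i-S_j\|_F^2$. The update (5) does at least as well. With $\bar S=\frac1N\sum_kS_k$, strong convexity gives

$$
\Phi-\min\Phi\le\frac1{2m}\sum_k\|S_k-\bar S\|_F^2\le\frac1{2m\lambda}\sum_{e=\{k,l\}}p_e\|S_k-S_l\|_F^2 .
$$

Hence $\mathbb E[\Phi-\min\Phi]$ contracts by the factor $1-\eta m\lambda$ at each step.

At the minimizer all $S_k$ equal one matrix $S$. Then $Q_k=M_S(\Sigma_k)$, and (4) gives $S=\Sigma^*$. The claim follows from strong convexity, since $S_k$ is a Lipschitz function of $Q_k$ on the compact set. ∎

## References

[1] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, 2011.

[2] P. Cisneros-Velarde and F. Bullo, "Distributed Wasserstein barycenters via displacement interpolation," arXiv:2012.08610.

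[3] A. N. Bishop and A. Doucet, "Network consensus in the Wasserstein metric space of probability measures," *SIAM J. Control Optim.*, 2021.

[4] A. Rai and S. Mou, "Distributed optimization via kernelized multi-armed bandits," arXiv:2312.04719.

[5] P. Jung and Y. M. Jung, "Network consensus in the Wasserstein space of probability measures defined on multi-dimensional Euclidean spaces," arXiv:2509.25895.

[6] P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe, and A. Nedić, "Decentralize and randomize: Faster algorithm for Wasserstein barycenters," *NeurIPS*, 2018.

[7] D. Dvinskikh, "Decentralized algorithms for Wasserstein barycenters," arXiv:2105.01587.

[8] C. Zhang, H. Qian, and J. Xie, "An asynchronous decentralized algorithm for Wasserstein barycenter problem," arXiv:2304.11653.

[9] A. Baheri and A. Vahid, "Geometry-aware decentralized Sinkhorn for Wasserstein barycenters," arXiv:2509.14521.

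[10] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán, "A fixed-point approach to barycenters in Wasserstein space," *J. Math. Anal. Appl.*, 2016.

[11] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, "Averaging on the Bures–Wasserstein manifold: Dimension-free convergence of gradient descent," arXiv:2106.08502.

[12] A. Afham, "Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: Dimension-independent linear convergence at unit step size," arXiv:2609.03762.

[13] K. Kim, B. Zhou, C. Zhu, and X. Chen, "Sobolev gradient ascent for optimal transport: Barycenter optimization and convergence analysis," preprint, 2025.

[14] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, 2010.

[15] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, 2012.

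[16] G. Carlier and I. Ekeland, "Matching for teams," *Economic Theory*, 2010.

[17] P.-A. Chiappori, R. J. McCann, and L. P. Nesheim, "Hedonic price equilibria, stable matching, and optimal transport: Equivalence, topology, and uniqueness," *Economic Theory*, 2010.

[18] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, "Gossip algorithms for convex consensus optimization over networks," *IEEE Trans. Autom. Control*, 2011.

[19] I. Necoara, Y. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," *J. Optim. Theory Appl.*, 2017.

[20] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control Optim.*, 2011.

[21] G. Carlier, A. Delalande, and Q. Mérigot, "Quantitative stability of barycenters in the Wasserstein space," *Probab. Theory Relat. Fields*, 2024.

[22] F. Santambrogio, *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

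[23] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters are NP-hard to compute," *SIAM J. Math. Data Sci.*, 2022.
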